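# Nearly Tight Deterministic Complexity of the Generalized Gradient Mapping with Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how fast a convex composite objective $f+g$ can be minimized by an algorithm whose only first-order information is the generalized gradient mapping with a fixed step $\alpha$. Let $f$ be $L_f$-smooth and $m_f$-strongly convex, with condition number $\kappa_f$. For steps between a large constant multiple of $1/L_f$ and $1/m_f$, we prove that the dimension-free deterministic complexity of reaching a small relative error $\varepsilon$ is $\sqrt{\kappa_f\,\alpha L_f}\,\log(1/\varepsilon)$, up to a factor subpolynomial in $\alpha L_f$. In particular, at $\alpha=1/m_f$ every deterministic algorithm needs $\kappa_f^{1-o(1)}\log(1/\varepsilon)$ calls, so plain damping is nearly optimal. In contrast, $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ calls suffice if $g$ is quadratic, or if the gradient and the proximal operator are available separately. The lower bound comes from a recursive construction of smooth convex problems over polytopes. The upper bound is attained by a two-state linear system in feedback with the mapping. We also obtain the corresponding subexponential rates for convex problems.

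**Index Terms**—Composite Convex Optimization, Proximal Algorithms, Oracle Complexity, Acceleration, Lyapunov Functions.

## I. INTRODUCTION

Many algorithms for minimizing the sum of a smooth function $f$ and a nonsmooth function $g$ are obtained from a gradient method by replacing the gradient with the generalized gradient mapping $\phi$. Fazlyab, Ribeiro, Morari and Preciado [1] turn this recipe into a model, in which a proximal algorithm is a linear system in feedback with the single nonlinearity $\phi$. Their matrix inequalities certify a rate for a given system. This leaves open which rates can be achieved in the model, and whether anything is lost by merging the gradient and the proximal operator into one block.

The answer depends on the step $\alpha$ that defines $\phi$. At $\alpha=1/L_f$, momentum achieves the optimal order $\sqrt{\kappa_f}$ of smooth optimization [2], [3]. Treating the two operators separately, as in [4], then improves only constants [5]. For $\alpha>2/L_f$, the proximal gradient map can be expansive, although damped iterations still converge [6], [7]. Such long steps are natural. The usual unit-step residual of a constrained problem has $\alpha L_f\gg1$ whenever $L_f$ is large, and $\alpha=1/m_f$ gives the best-response map of generalized conditional gradient methods [8]. Extrapolation schemes [9], [10] accelerate fixed-point maps by exploiting their linearized dynamics. Here the linearization predicts $\sqrt{\kappa_f}$ iterations on the whole range $1/L_f\le\alpha\le1/m_f$.

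Existing lower bounds do not contradict this prediction. The classical quadratic instances [11], [12] give only $\sqrt{\kappa_f}$. Stronger bounds hold for general contractions [13], for relatively smooth functions [14], and for linear minimization or weak proximal oracles [15], [16]. Among these, [14] is closest in spirit to our result. Each of them gives up the convex potential, Euclidean smoothness, or the exact proximal operator. For example, a linear minimization oracle can disclose tied vertices one at a time, whereas a projection averages them and discloses them together.

In this paper, we show that the prediction is false in the worst case, and we identify the correct exponent. For $\alpha\le1/m_f$ and large $\alpha L_f$, using $\phi$ as the oracle multiplies the deterministic complexity of smooth optimization by $(\alpha L_f)^{1/2-o(1)}$. After describing the model (Section II), we prove a lower bound for all deterministic algorithms, including nonlinear ones with unlimited memory and access to function values (Theorem 1). The proof uses the resisting-oracle and zero-chain techniques of [11], [17]. Its new ingredient is a composition rule that nests chains inside one another. We then give an algorithm in the state-space class of [1] that nearly attains the bound (Theorem 2).

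**Notation and Preliminaries.** All spaces are finite-dimensional and Euclidean, and $t_+=\max\{t,0\}$. We write $\mathcal F(m,L)$ for the everywhere defined, $m$-strongly convex functions with $L$-Lipschitz gradient, allowing $m=0$. A nonnegative $q\in\mathcal F(0,K)$ satisfies $\|\nabla q\|^2\le2Kq$. The indicator function of a set $X$ is $\mathbb I_X$. We repeatedly use the convex function
$$h(\tau)=\max_{0\le\vartheta\le1}\{\vartheta\tau-\vartheta^2/2\},\qquad h'(\tau)=\min\{\tau_+,1\}.$$

## II. THE GRADIENT MAPPING AS AN ORACLE

### A. Oracle Model

Let $F=f+g$ on $\mathbb R^d$, where $f\in\mathcal F(m_f,L_f)$ and $g$ is closed, proper and convex. Assume that $F$ attains its minimum $F_*$ at $x_*$, and put $\kappa_f=L_f/m_f$. For a fixed $\alpha>0$, define
$$T(y)=\operatorname{prox}_{\alpha g}\big(y-\alpha\nabla f(y)\big),\qquad \phi(y)=\frac{y-T(y)}{\alpha}.\tag{1}$$

A *deterministic algorithm* knows $d,m_f,L_f,\alpha$ and a starting point $x_0\in\operatorname{dom}g$. It queries points $y_0,\dots,y_{k-1}\in\mathbb R^d$, receives $\phi(y_i)$, $f(y_i)$ and $g(y_i)$, and outputs $x_k$. Each query and the output may be arbitrary functions of the earlier answers. This includes every system
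$$\xi_{k+1}=A_k\xi_k+B_k\phi(y_k),\qquad y_k=C_k\xi_k\tag{2}$$
of the type considered in [1], initialized from $x_0$. It also includes Anderson extrapolation of $T$, with or without line searches.

We denote by $\mathcal N(\varepsilon)$ the least $k$ for which some such algorithm guarantees $F(x_k)-F_*\le\varepsilon(F(x_0)-F_*)$ for all $d,f,g,x_0$.

Replacing $F$ by $\alpha F$ reduces (1) to the case of unit step. In all examples and proofs we therefore use the normalization
$$\alpha=1,\qquad f\in\mathcal F(m,L),\tag{3}$$
where $m$ and $L$ stand for the original $\alpha m_f$ and $\alpha L_f$.

### B. Two Special Cases

The following standard observations serve as benchmarks.

**Example 1 (Quadratic $g$).** Let $0<m\le1\le L$, and let $g$ be quadratic, possibly restricted to an affine subspace. The linear part $P$ of $\operatorname{prox}_g$ satisfies $0\prec P\preceq I$ along $\operatorname{dom}g$, where $\nabla^2g=P^{-1}-I$ and $\phi=P\nabla F$. Thus $\phi$ is the gradient of $F$ in the metric $P^{-1}$. Since $P^{-1}\succeq I$, the curvature of $F$ in this metric lies in $[m,L]$. Nesterov's method [12], applied to $\phi$, needs $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ calls for every $\alpha\in[1/L_f,1/m_f]$.

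**Example 2 (Damped Best Response).** Let $m=1$, and let $\hat F$ be obtained from $F$ by linearizing the convex function $f-\frac12\|\cdot\|^2$ at $y$. Then $\hat F$ is $1$-strongly convex, it is minimized at $T(y)$, and
$$\hat F\le F\le\hat F+\tfrac{L-1}{2}\|\cdot-y\|^2.$$
Evaluating at $y^+=y-\phi(y)/L$ gives $F(y^+)-F_*\le(1-1/L)(F(y)-F_*)$. Hence damping needs $O(\kappa_f\log(1/\varepsilon))$ calls at $\alpha=1/m_f$.

## III. A LOWER BOUND FOR DETERMINISTIC ALGORITHMS

We construct problems on which each call to $T$ advances by at most one stage along a long chain of subspaces. The building block is a polytope whose vertices must be discovered in order.

### A. Locks

For a finite set of vectors $V$, define the *margin*
$$\mu(v',v)=\max_{x\in V\cup\{0\}}\langle x,v'-v\rangle\ge0.$$
If $\langle w,v'-v\rangle>\mu(v',v)$, then the projection of $w$ onto $\operatorname{conv}(V\cup\{0\})$ puts no weight on $v$. Otherwise, moving weight from $v$ to $v'$ would reduce the distance to $w$.

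**Definition 1 (Lock).** Let $N$ be a positive integer and $K,U\ge1$. An *$(N,K,U)$-lock* consists of spaces $\{0\}=H_0\subset\dots\subset H_N=H$, a finite set $V\subset H$, a vector $\ell\in H$, and a function $q\in\mathcal F(0,K)$ on $H$. With the *scores* $u_v(y)=-\langle\nabla q(y),v\rangle$, we require the following.

- **(L1)** $\langle\ell,v\rangle=1$ and $0\le\langle v,v'\rangle\le1$ for all $v,v'\in V$.
- **(L2)** $q(0)\le1$, and $q(y)\ge\langle\ell,y\rangle_+$ for all $y$.
- **(L3)** $u_v(y)\le U$ for all $v,y$, and $\max_{v\in V}u_v(y)\ge1$ for $y\in H_{N-1}$.
- **(L4)** If $k<N$ and $y\in H_k$, then each $v\in V\setminus H_{k+1}$ is *dominated*: some $v'\in V$ has $u_{v'}(y)-u_v(y)>\mu(v',v)$.

Our goal is to make the length $N$ almost as large as $KU$. To nest locks, we need to turn a lock on by moving a scalar coordinate, without losing convexity.

**Lemma 1 (Switch).** *Given a lock, define*
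$$\chi(\tau,y)=q(y)-\langle\ell,y\rangle-1+2h(\tau)-2h(\tau-1),$$
$$S(\tau,y)=\langle\ell,y\rangle+2h(\tau-1)+h(\chi(\tau,y)),\tag{4}$$
*and let $\theta=h'(\chi)\in[0,1]$. The following hold.*

*(a) $\nabla_yS=\theta\nabla q+(1-\theta)\ell$ and $0\le\partial_\tau S\le2$. Moreover, $\partial_\tau S=0$ for $\tau\le0$.*

*(b) If $\tau\ge2$, then $\theta=1$. If $\tau\le0$ and $y=0$, then $\theta=S=0$.*

*(c) $S(\tau,y)\ge\max\{\langle\ell,y\rangle,\ 2h(\tau)-\frac32,\ S(\tau,0)+\langle\ell,y\rangle-\frac32\}$.*

*(d) $S$ is convex with locally Lipschitz gradient. Along any line with direction $(\dot\tau,\dot y)$, almost everywhere,*
$$\ddot S\le10\,\dot\tau^2\,\mathbf 1_{\{0<\tau<2\}}+9K\|\dot y\|^2.$$

*(e) If $k<N$, $y\in H_k$ and $v\in V\setminus H_{k+1}$, then for every $\tau$ some $v'\in V\cup\{0\}$ satisfies*
$$-\langle\nabla_yS,v'-v\rangle>\mu(v',v)/(2U).$$

Now arrange $J$ vertices with decreasing scores, as in the classical staircase construction [11]. To expose one vertex, an algorithm must lower the score of the preceding one. We make this very movement switch on copies of a given lock, whose vertices then win the projection. Each step of the staircase therefore takes the full length of that lock.

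**Lemma 2 (Composition).** *If an $(N,K,U)$-lock exists and $J$ is a power of two, then an $(N',K',U')$-lock exists with*
$$N'=J(N+1),\qquad U'=11U,\qquad K'=12000\,(3+\log_2J)\,UJ\max\{J,K\}.$$

The choice $J\approx K$ roughly squares $K$ while nearly preserving $K/N$. Only a doubly logarithmic number of compositions is therefore needed.

**Proposition 1 (Long Locks).** *There is an absolute constant $C_1$ such that, for all sufficiently large $M$, a lock exists with $KU\le M$ and*
$$N\ge M\exp\big(-C_1(\log\log M)^2\big).$$

### B. From Locks to Hard Problems

We next place a lock on every link of a chain whose minimizer decays over about $1/\sqrt m$ links.

**Proposition 2 (Hard Instance).** *Given an $(N,K,U)$-lock, $m\in(0,1]$ and $k\ge1$, there exist spaces $\{0\}=E_0\subset\dots\subset E_k\subset E$, a polytope $X\subset E$ containing $0$, and $f\in\mathcal F(m,6\cdot10^5KU)$ on $E$ with the following properties. For $g=\mathbb I_X$ and $\alpha=1$, we have $T(E_i)\subset E_{i+1}$ for $i<k$. Furthermore, every $x\in E_k$ satisfies*
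$$\frac m2\|x-x_*\|^2\ge e^{-24-10\sqrt m\,k/N}\big(F(0)-F_*\big)>0.\tag{5}$$

Hiding this instance by a rotation gives our main result. The remaining proofs are in the Appendix.

**Theorem 1 (Main Result).** *There are absolute constants $C>0$ and $L_0\ge3$ with the following property. Suppose $\alpha L_f\ge L_0$, and put*
$$\omega=\exp\big(C(\log\log(\alpha L_f))^2\big).$$
*Fix a deterministic algorithm with $k\ge1$ calls and $x_0=0$.*

*(i) If $0<\alpha m_f\le1$, there exist a dimension $d$, a function $f\in\mathcal F(m_f,L_f)$ and a polytope indicator $g$ such that*
$$F(x_k)-F_*\ge\exp\Big(-24-\frac{\omega k}{\sqrt{\kappa_f\,\alpha L_f}}\Big)\big(F(x_0)-F_*\big)>0.\tag{6}$$

*(ii) If $m_f=0$ and $k\ge\alpha L_f$, there exist such $d,f,g$ with*
$$F(x_k)-F_*\ge e^{-27}\,\frac{\alpha L_f^2D^2}{\omega^2k^2}>0,\tag{7}$$
*where $D^2=\|x_0-x_*\|^2+\alpha(F(x_0)-F_*)$.*

## IV. NEARLY MATCHING CONVERGENCE RATES

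### A. An Accelerated Method for Long Steps

Let $\eta=1/(\alpha L_f+2)$. Starting from $x_0\in\operatorname{dom}g$ and $p_0=0$, consider
$$\begin{aligned}y_k&=x_k+\beta_kp_k,\\ x_{k+1}&=x_k+\eta\beta_kp_k-\eta\alpha\phi(y_k),\\ p_{k+1}&=(1-\eta)\beta_kp_k-\eta\alpha\phi(y_k).\end{aligned}\tag{8}$$
This has the form (2) with state $(x_k,p_k)$. The points $x_k$ are feasible, since $x_{k+1}=(1-\eta)x_k+\eta T(y_k)$.

As in [1], we use a Lyapunov function consisting of a weighted objective gap and a quadratic term. To handle long steps, we evaluate $f$ and $g$ at different points:
$$W_k=g(x_k)+\tfrac12f(x_k+p_k)+\tfrac12f(x_k-p_k)-F_*\ \ge\ F(x_k)-F_*.$$

**Lemma 3 (Lyapunov Inequality).** *Under (3), let $0\le\beta_k\le1/(1-\eta)$ and $r\ge2/\eta$. Define*
$$a(r)=\frac{\eta^2r(r+L)}{1-\eta},\qquad\zeta_k(r)=x_k-x_*+\frac{\eta(r-1)}{1-\eta}\,p_k.$$
*Then*
$$a(r)W_{k+1}+\tfrac12\|\zeta_{k+1}(r)\|^2\le\big(1-\tfrac1r\big)a(r)W_k+\tfrac12\|x_k-x_*+\eta r\beta_kp_k\|^2.\tag{9}$$

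### B. Strongly Convex and Convex Problems

**Theorem 2 (Upper Bounds).** *Let $f\in\mathcal F(m_f,L_f)$, and let $g$ be closed, proper and convex.*

*(i) If $0<\alpha m_f\le1$, then (8) with $\beta_k=(1-\frac\eta2\sqrt{\alpha m_f})^2/(1-\eta)$ satisfies*
$$F(x_k)-F_*\le\frac54\Big(1-\frac{3\sqrt{\alpha m_f}}{8(\alpha L_f+2)}\Big)^k\big(F(x_0)-F_*\big).\tag{10}$$

*(ii) For any $\alpha>0$ and $m_f\ge0$, (8) with $\beta_k=(1-\frac3{k+4/\eta})/(1-\eta)$ satisfies*
$$F(x_k)-F_*\le\frac{48(\alpha L_f+2)^2D^2}{\alpha k^2},\qquad k\ge1.\tag{11}$$

The bounds (7) and (11) agree up to a factor $O(\omega^2)$. Solving (6) and (10) for $k$ gives the strongly convex complexity.

**Corollary 1.** *If $L_0/L_f\le\alpha\le1/m_f$ and $\varepsilon\le e^{-48}$, then*
$$\frac1{2\omega}\sqrt{\kappa_f\,\alpha L_f}\,\log\frac1\varepsilon\ \le\ \mathcal N(\varepsilon)\ \le\ 6\sqrt{\kappa_f\,\alpha L_f}\,\log\frac1\varepsilon.$$

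For $\alpha=\kappa_f^{s}/L_f$ with fixed $0<s\le1$, the optimal exponent of $\kappa_f$ is thus $(1+s)/2$. By Example 1, the exponent $1/2$ remains attainable when $g$ is quadratic. At $s=1$, no deterministic scheme improves on the damped iteration of Example 2 by more than a factor $\kappa_f^{o(1)}$.

## V. CONCLUSIONS

For long steps up to $1/m_f$, we have determined the deterministic, dimension-free complexity of the generalized gradient mapping up to a subpolynomial factor. In this regime the mapping is polynomially less informative than its two components taken separately, and quadratic problems do not exhibit the loss. No refinement of the stability analysis can therefore recover Nesterov's rate from the mapping alone. Our lower bounds do not cover randomized algorithms or steps beyond $1/m_f$, and we do not know whether the factor $\omega$ can be removed.

## APPENDIX

### A. Proof of Lemma 1

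Differentiating (4) gives the formula for $\nabla_yS$ and
$$\partial_\tau S=2\theta h'(\tau)+2(1-\theta)h'(\tau-1),$$
which proves (a).

The difference $h(\tau)-h(\tau-1)$ lies in $[0,1]$, vanishes for $\tau\le0$, and equals $1$ for $\tau\ge2$. Also, $\bar q=q-\langle\ell,\cdot\rangle$ is nonnegative with $\bar q(0)\le1$. This proves (b).

By the definition of $h$,
$$S=\max_{0\le\vartheta\le1}\Big\{\vartheta\big(q(y)-1+2h(\tau)\big)+(1-\vartheta)\big(\langle\ell,y\rangle+2h(\tau-1)\big)-\tfrac{\vartheta^2}2\Big\},$$
so $S$ is convex. The choices $\vartheta=0$ and $\vartheta=1$ prove (c), since $S(\tau,0)\le2h(\tau-1)+h(2)$ and $h(2)=\frac32$.

The gradient of $S$ is locally Lipschitz. Along a line we have, almost everywhere,
$$\ddot S\le K\|\dot y\|^2+2\dot\tau^2\mathbf 1_{\{0<\tau<2\}}+\dot\chi^2\mathbf 1_{\{0<\chi<1\}}.$$
Where $\chi<1$ we have $\bar q<2$, and hence $\|\nabla\bar q\|^2\le4K$. At such points $\dot\chi^2\le8K\|\dot y\|^2+8\dot\tau^2\mathbf 1_{\{0<\tau<2\}}$, which proves (d).

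Finally, $-\langle\nabla_yS,v\rangle=\theta u_v-(1-\theta)$ for $v\in V$. If $\theta\ge1/(2U)$, then (e) follows from (L4). Otherwise this quantity is negative by (L3). In that case we take $v'=0$, for which $\mu(0,v)=0$ by (L1). ∎

### B. Proof of Lemma 2

*Construction.* Put $R=3+\log_2J$. For $1\le i\le R$ and $1\le b\le J$, set
$$s_i=2^{i-R},\qquad\sigma_i^2=\frac{s_i}{2U},\qquad\gamma_b=2-\frac{b-1}J.$$
Thus $s_1=1/(4J)$, $s_R=1$, and $\Sigma:=\sum_is_i\in[\frac32,2]$.

The space $H'$ is an orthogonal sum of $J$ blocks. Block $b$ has a scalar coordinate $t_b$, with unit vector $e_b$, and coordinates $z_{b1},\dots,z_{bR}\in H$. Write $v^{bi}$ for a vector $v\in H$ placed in coordinate $z_{bi}$, and let $v_b=e_b/(2\sqrt J)$. Define
$$V'=\{v_b+\sigma_iv^{bi}:\ v\in V\cup\{0\},\ b\le J,\ i\le R\},\qquad\ell'=2\sqrt J\sum_be_b.$$
Condition (L1) holds because inner products in $V'$ lie between $0$ and $\frac1{4J}+\frac12$.

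The new chain of subspaces passes through the blocks in order. Within block $b$, it first adds $t_b$. It then lets all the $z_{bi}$ range over $H_1$, then over $H_2$, and so on up to $H_N$. Its length is $J(N+1)$.

With $\tau_b=2\sqrt J\,t_b$, define
$$Q(y)=8RJ+\sum_b\Big[-\gamma_b\tau_b+\sum_is_iS\big(\tau_b-2i+2,\ 9z_{bi}/\sigma_i\big)\Big],$$
and set $q'(y)=Q(8RJy)/(8RJ)$.

*Smoothness.* The intervals $2i-2<\tau_b<2i$ are disjoint. By Lemma 1(d), $Q$ is convex with smoothness constant at most $\max\{40J,1458KU\}$. Multiplying by $8RJ$ shows that $q'\in\mathcal F(0,K')$.

*Condition (L2).* Lemma 1(b) gives $q'(0)=1$. For $\vartheta\in[0,1]$ we have $h(\tau)\ge\vartheta(\tau-\frac12)$. By Lemma 1(c), each switch in block $b$ therefore has value at least $2\vartheta\tau_b-4R$. For $\lambda\in\{0,1\}$, choose $\vartheta=(\gamma_b+\lambda)/(2\Sigma)\le1$. The $b$th bracket in $Q$ is then at least $\lambda\tau_b-8R$. Hence $Q\ge\langle\ell',\cdot\rangle_+$, and the same holds for $q'$.

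*Scores.* Dilation preserves subspaces, so it suffices to verify (L3) and (L4) for the scores of $Q$. These are
$$u_{v_b}=\gamma_b-\sum_is_i\,\partial_\tau S_{bi},\qquad u_{v_b+\sigma_iv^{bi}}=u_{v_b}-9s_i\langle\nabla_yS_{bi},v\rangle,\tag{12}$$
where $S_{bi}$ indicates evaluation at the arguments appearing in $Q$. All scores are at most $2+9U\le11U$.

We claim that, if all the $z_{bi}$ lie in $H_{N-1}$, then some vertex $v'$ of block $b$ satisfies
$$u_{v'}-\max_{x\in V'}\langle x,v'\rangle\ge\gamma_b-\frac3{4J}.\tag{13}$$

If $\tau_b<2$, only $i=1$ contributes to the sum in (12). Then $u_{v_b}\ge\gamma_b-\frac1{2J}$, and $v'=v_b$ works.

Otherwise, let $i\le R$ be the largest index with $2i\le\tau_b$. Indices above $i+1$ contribute nothing, so $u_{v_b}\ge\gamma_b-8s_i$. Switch $i$ has $\theta=1$. By (L3) for the given lock, some $v'=v_b+\sigma_iv^{bi}$ has score at least $\gamma_b+s_i$. Its inner products with $V'$ are at most $\frac1{4J}+\frac{s_i}2$, which proves (13).

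Applied to block $J$, inequality (13) completes the proof of (L3).

*Condition (L4).* Let $y\in H'_k$, and consider a vertex outside $H'_{k+1}$. There are three cases.

1. The vertex is $v_b$. Then $b\ge2$, the point $y$ vanishes on block $b$, and all the $z_{b-1,i}$ lie in $H_{N-1}$. Thus $u_{v_b}=\gamma_{b-1}-1/J$. Since inner products in $V'$ are nonnegative, the vertex given by (13) in block $b-1$ dominates $v_b$.

2. The vertex is $v_b+\sigma_iv^{bi}$ with $v\in V$, and $e_b\notin H'_k$. Then $y$ vanishes on block $b$, so $\theta=0$ and the score is $u_{v_b}-9s_i$. The margin of $v_b$ against this vertex is zero, so $v_b$ dominates it.

3. The vertex is $v_b+\sigma_iv^{bi}$ with $v\in V$, and $e_b\in H'_k$. Then $z_{bi}\in H_j$ and $v\notin H_{j+1}$ for some $j<N$. Take $v'$ from Lemma 1(e). The score of $v_b+\sigma_i(v')^{bi}$ is larger by more than $9s_i\mu(v',v)/(2U)$. This is at least $\sigma_i^2\mu(v',v)$, which is the margin between the two vertices in $V'$. ∎

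### C. Proof of Proposition 1

The data $H=\mathbb R$, $V=\{1\}$, $\ell=1$ and $q(y)=1-y+y_+^2$ form a $(1,2,1)$-lock. Call it lock $0$. For $j\ge1$, obtain lock $j$ from lock $\lfloor j/2\rfloor$ by Lemma 2 with $J=2^j$. If $j$ has $n$ binary digits, with $n=0$ for $j=0$, induction gives
$$N\ge4^j2^{-n},\qquad U=11^n,\qquad K\le2\cdot4^j\big(12000(j+3)11^n\big)^n.$$
For $j\le\log M$, this implies $KU\le4^j\exp(C_2(\log\log M)^2)$ with an absolute constant $C_2$. Choose the largest $j$ for which the right-hand side is at most $M$. Since $2^n\le2j+1$, the bound on $N$ follows. ∎

### D. Proof of Proposition 2

*Construction.* Put
$$\nu=\sqrt m,\qquad j_0=\lceil k/(N+1)\rceil,\qquad n=j_0+\lfloor1/\nu\rfloor,\qquad\sigma^2=\frac1{40U}.$$
Let $s$ range over the scales $1,\frac12,\frac14,\dots,s_{\min}$, where $s_{\min}$ is so small that $\delta:=18s_{\min}\le me^{-5\nu n}/6$. For $z=(z_s)$ with $z_s\in H$, define
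$$G(\Delta,z)=h(\Delta)+\sum_ss^2\,S\Big(\frac{2\Delta}s-2,\ \frac{40z_s}{\sigma s}\Big).$$
The switch at scale $s$ has $\theta=1$ when $\Delta\ge2s$. It contributes at most $4s$ to $\partial_\Delta G$, and nothing when $\Delta\le s$. Consequently,
$$\min\{\Delta_+,1\}\le\partial_\Delta G\le9\min\{\Delta_+,1\},\qquad\sigma\nabla_{z_s}G=40s\,\nabla_yS.\tag{14}$$

The space $E$ has a scalar coordinate $t_0$ and $n$ groups $(c_j,z_j,t_j)$, where $c_j,t_j$ are scalars and $z_j=(z_{js})$. With $\Delta_j=t_{j-1}-mc_j-t_j$, define
$$\begin{aligned}f={}&\tfrac m2\big(\|c\|^2+\|t\|^2\big)+\tfrac12\|z\|^2+\tfrac\nu2(t_0-1)^2\\&+\sum_{j=1}^n\Big[\tfrac12(c_j-t_{j-1})^2+\delta t_j+G(\Delta_j,z_j)\Big].\end{aligned}$$
Since the intervals $(s,2s)$ are disjoint, Lemma 1(d) gives $\ddot G\le41\dot\Delta^2+576000KU\|\dot z\|^2$. Also, $\sum_j\dot\Delta_j^2\le6(\|\dot c\|^2+\|\dot t\|^2)$. Hence $f\in\mathcal F(m,6\cdot10^5KU)$.

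The polytope $X$ is defined by $0\le t_0\le1$ and, for each group $j$ and scale $s$,
$$t_j\ge0,\quad c_j\le5,\quad z_{js}=\sigma\sum_{v\in V}\lambda_vv,\quad\lambda_v\ge0,\quad\sum_v\lambda_v\le\min\{80s,\ c_j-t_j\},$$
where the weights $\lambda_v$ depend on $j$ and $s$. The total weight of $z_{js}$ equals $\langle\ell,z_{js}\rangle/\sigma$. Projection onto $X$ acts separately on each group.

Write $\psi_j=\partial_\Delta G(\Delta_j,z_j)$. Then, for $1\le j\le n$,
$$\begin{aligned}\partial_{c_j}f&=(1+m)c_j-t_{j-1}-m\psi_j,\\ \partial_{t_j}f&=mt_j+\delta-\psi_j+(t_j-c_{j+1}+\psi_{j+1}),\end{aligned}\tag{15}$$
where the last parenthesis is absent for $j=n$.

The subspaces $E_i$ first add $t_0$ and then pass through the groups in order. Group $j$ takes $N+1$ stages. At its stage $i\le N$, the coordinate $c_j$ is free and all the $z_{js}$ range over $H_i$. Its last stage adds $t_j$.

*The chain property.* Let $y$ lie in one of these subspaces, and put $w=y-\nabla f(y)$. Bars denote the coordinates of $T(y)$, the projection of $w$ onto $X$.

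If $y$ vanishes on $t_{j-1}$ and on all groups from $j$ onward, then in group $j$ we have $w_c=0$, $w_t=-\delta$, and $\langle w_{z_s},v\rangle<0$ for all $v\in V$. The projection vanishes on that group.

It remains to consider a group in which $y$ has all $z_s\in H_i$ for some $i<N$, while its $t$ coordinate and all later groups vanish. We drop the group index. By (15),
$$w_c=\Delta+m\psi,\qquad w_t=\psi-\delta,\qquad w_{z_s}=-\nabla_{z_s}G.$$
We must show that $\bar z_s\in H_{i+1}$ and $\bar t=0$.

For $v\in V\setminus H_{i+1}$, take $v'$ from Lemma 1(e). By (14),
$$\langle w_{z_s}-\bar z_s,\ \sigma(v'-v)\rangle>\Big(\frac{40s}{2U}-80s\sigma^2\Big)\mu(v',v)\ge0.$$
If $v$ had positive weight, moving some of it to $v'$ would be feasible and would reduce the distance to $w$. Here moving weight to $v'=0$ means removing it. Thus $\bar z_s\in H_{i+1}$.

Now suppose $\bar t>0$. It is feasible to lower $\bar t$ alone, or to lower $\bar c$ and $\bar t$ together. Optimality therefore gives
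$$\bar t\le\psi-\delta,\qquad\bar c+\bar t\le w_c+w_t\le\Delta+2\psi.$$
The first inequality and (14) imply $\Delta>2s_{\min}$. Let $s$ be the largest scale with $2s\le\Delta$. Either $s=1$ or $\Delta<4s$, so $\psi\le36s$ by (14). In both cases $\bar c<80s$: use $\bar c\le5$ in the first case and the second inequality above in the other. The constraint that bounds the weight of $\bar z_s$ by $80s$ is thus inactive.

The switch at this scale has $\theta=1$. By (L3) and (14), some $v\in V$ has $\langle w_{z_s},\sigma v\rangle\ge40s$. Lowering $\bar t$ while adding weight to $v$ at the same rate is feasible. Along this direction, half the squared distance to $w$ has derivative
$$w_t-\bar t+\langle\bar z_s-w_{z_s},\sigma v\rangle\le36s+80s\sigma^2-40s<0.$$
This contradiction proves $\bar t=0$. Hence $T(E_i)\subset E_{i+1}$ throughout the chain.

*The minimizer.* First minimize $f$ over the larger set defined by $t\ge0$ and $z_{js}\in\operatorname{cone}V$. We show that the minimizer belongs to $X$. Stationarity in $c_j$ gives
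$$c_j=\frac{t_{j-1}+m\psi_j}{1+m},\qquad c_j-t_j=\Delta_j+m\psi_j.\tag{16}$$
For $0\le j<n$, it follows that
$$t_j-c_{j+1}+\psi_{j+1}=\frac{mt_j+\psi_{j+1}}{1+m}\ge0.\tag{17}$$

If $\Delta_j<0$, then $\psi_j=0$ and $\partial_{t_j}f>0$, so $t_j=0$. But then (16) gives $\Delta_j=c_j\ge0$, a contradiction. Hence all $\Delta_j\ge0$, and the $t_j$ are nonincreasing. Since
$$\partial_{t_0}f=mt_0+\nu(t_0-1)+\frac{mt_0+\psi_1}{1+m},\tag{18}$$
we also have $t_0\le1$. Thus $\Delta_j\le1$, and (14) and (16) give $\Delta_j\le\psi_j\le9$ and $c_j\le5$.

Next, compare $z_{js}$ with the feasible value $0$. By Lemma 1(c), its total weight is at most $\frac32\cdot\frac s{40}$. If $\Delta_j\le s$, Lemma 1(b) and (c) force $z_{js}=0$. The weight is therefore at most $\min\{s,\Delta_j\}$, and $\Delta_j\le c_j-t_j$ by (16). The relaxed minimizer lies in $X$, so it equals $x_*$.

*Decay of the minimizer.* Put $\psi_{n+1}=0$. The condition $\partial_{t_j}f\ge0$ and (15)–(17) give
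$$\psi_j\le\psi_{j+1}+2mt_j+\delta,\qquad t_{j-1}=(1+m)(t_j+\Delta_j)+m^2\psi_j\le(1+m)t_j+3\psi_j.$$
Hence $Z_j=t_j+\psi_{j+1}/\nu+\delta/m$ satisfies
$$Z_{j-1}\le(1+3\nu)\big(t_j+\psi_j/\nu+\delta/m\big)\le(1+3\nu)(1+2\nu)Z_j\le e^{5\nu}Z_j.$$
Nonnegativity of (18) gives $1\le(1+2\nu)t_0+\psi_1/\nu\le3Z_0$. By the choice of $\delta$, we obtain $t_n\ge e^{-5\nu n}/6$.

Every $x\in E_k$ vanishes on the coordinates $t_{j_0},\dots,t_n$, of which there are at least $1/\nu$. Therefore,
$$\frac m2\|x-x_*\|^2\ge\frac\nu{72}e^{-10\nu n}.$$
Lemma 1(c) shows that $f\ge0$ on $X$, so $0<F(0)-F_*\le\nu/2$. Since $\nu n\le\nu k/N+2$, inequality (5) follows. ∎

### E. Proof of Theorem 1

Apply Proposition 1 with $M=L/(6\cdot10^5)$. For suitable $C$ and $L_0$, the resulting lock satisfies $10/N\le\omega/L$. Take $E,f,X,T$ from Proposition 2, and let $d=\dim E+k+1$. For a linear isometry $O:E\to\mathbb R^d$, consider
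$$f_O(y)=f(O^\top y)+\tfrac12\|y-OO^\top y\|^2,\qquad g_O=\mathbb I_{OX}.$$
Then $f_O\in\mathcal F(m,L)$, the minimizer is $Ox_*$, and the proximal gradient map is $y\mapsto OT(O^\top y)$.

We choose $O$ while running the algorithm. After query $y_i$, define $O$ on $E_{i+1}\cap E_i^\perp$, with range orthogonal to $OE_i$ and to $y_0,\dots,y_i$. After the output, complete $O$ with directions orthogonal to $OE_k$, to all queries, and to $x_k$.

These choices ensure $O^\top y_i\in E_i$. By the chain property, all three answers to $y_i$ depend only on the restriction of $O$ to $E_{i+1}$. They are therefore consistent with the completed isometry. Finally, $O^\top x_k\in E_k$, so strong convexity and (5) give (6).

For part (ii), apply part (i) with $m=(L/(\omega k))^2\le1$. The resulting gap is at least $e^{-25}(F(x_0)-F_*)$. Strong convexity gives $D^2\le3(F(x_0)-F_*)/m$, which proves (7). ∎

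### F. Proof of Lemma 3

Translate so that $x_*=0$, and write $y=y_k$ and $\phi=\phi(y)$. By (1), we have $\phi-\nabla f(y)\in\partial g(T(y))$. Subtract from $g$ the corresponding affine minorant at $T(y)$, and subtract from $f$ its tangent at $y$. The remainders $\tilde g$ and $\tilde f$ are convex and nonnegative, and they vanish at $T(y)$ and $y$, respectively. The two subtracted functions add up to an affine minorant of $F$ with gradient $\phi$.

The recursion (8) gives
$$x_{k+1}=(1-\eta)x_k+\eta T(y),\qquad x_{k+1}+p_{k+1}=y-2\eta\phi,$$
$$x_{k+1}-p_{k+1}-y=\frac{2(1-\eta)\beta_k}{1+\beta_k}\,(x_k-p_k-y).$$
The last coefficient lies in $[0,1-\eta/2]$. Since $1/r\le\eta/2$, convexity and smoothness yield
$$\tilde g(x_{k+1})\le(1-\tfrac1r)\tilde g(x_k),\qquad\tilde f(x_{k+1}-p_{k+1})\le(1-\tfrac1r)\tilde f(x_k-p_k),$$
and $\tilde f(x_{k+1}+p_{k+1})\le2L\eta^2\|\phi\|^2$.

Restore the affine part, whose value at $0$ is at most $F_*$. With $\hat\zeta=x_k+\eta r\beta_kp_k$, we obtain
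$$\begin{aligned}W_{k+1}-(1-\tfrac1r)W_k&\le\big\langle\phi,\ x_{k+1}-(1-\tfrac1r)x_k\big\rangle+L\eta^2\|\phi\|^2\\&=\tfrac1r\langle\phi,\hat\zeta\rangle-2\eta^2\|\phi\|^2.\end{aligned}$$

On the other hand, (8) gives $\zeta_{k+1}(r)=\hat\zeta-\frac{a(r)}r\phi$. Multiply the last inequality by $a(r)$ and add $\frac12\|\zeta_{k+1}(r)\|^2$. The inner products cancel. The coefficient of $\|\phi\|^2$ is nonpositive, because $L\le r/2$ and $\eta\le\frac12$ imply $a(r)\le3\eta^2r^2$. This proves (9). ∎

### G. Proof of Theorem 2

Again let $x_*=0$.

*Strongly convex case.* Take $r=2/(\eta\sqrt m)$, and put $\mathcal V_k=a(r)W_k+\frac12\|\zeta_k(r)\|^2$. The choice of $\beta_k$ gives
$$x_k+\eta r\beta_kp_k=(1-\tfrac1r)\zeta_k(r)+\tfrac1rx_k.$$
Since $a(r)\ge\eta^2r^2=4/m$, strong convexity implies $\frac12\|x_k\|^2\le\frac14a(r)W_k$. By (9) and convexity of the squared norm,
$$\mathcal V_{k+1}\le\big(1-\tfrac3{4r}\big)\mathcal V_k,\qquad\mathcal V_0\le\tfrac54a(r)W_0.$$
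This proves (10).

*Convex case.* Take $r_k=2/\eta+k/2$ for $k\ge-1$. The choice of $\beta_k$ gives $x_k+\eta r_k\beta_kp_k=\zeta_k(r_{k-1})$. Moreover, $(1-1/r_k)a(r_k)\le a(r_{k-1})$, because
$$(r-1)(r+L)\le(r-\tfrac12)(r-\tfrac12+L).$$
By (9), the quantity $a(r_{k-1})W_k+\frac12\|\zeta_k(r_{k-1})\|^2$ is nonincreasing. The bounds $a(r_{-1})\le12$ and $a(r_{k-1})\ge\eta^2k^2/4$ now give (11). ∎
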